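# Depth Limits for Signal Propagation in Normalised Input-Convex Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-Convex Neural Networks (ICNNs) owe their convexity to non-negative weights, and deep ICNNs are hard to train. Initialisation strategies address this by giving all layers similar statistics. In unconstrained networks, signals and gradients can be kept stable in this way at any depth. We prove that ICNNs have a depth limit, whatever their weights and widths.

Let the input be standard Gaussian in dimension $d$, and let the activation be ReLU, leaky ReLU, ELU or softplus. Suppose that, over the input, every pre-activation has mean zero, variance one and uniformly sub-exponential tails. Without skip-connections, the largest possible depth is $\Theta(\log d)$. With skip-connections from the input, the expected gradient through $n$ layers is at most $\mathrm{poly}(n,d)\exp\big(-c\sqrt{n/\log(2nd)}\big)$. Moreover, all but the last $O(\log^3(d/\varepsilon))$ layers can be replaced by an affine map, with $L^1$ error $\varepsilon$. A ReLU construction shows that the power $\sqrt n$ is optimal and that gradients can reach $\Omega(\log^2 d)$ layers.

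We also give bounds without tail assumptions. If centred, uniformly non-linear neurons only need pre-activations of size $O(\sqrt{\log d})$ on 99% of Gaussian inputs, the optimal depth scale of softplus ICNNs is $d^{1/4+o(1)}$.

## 1 Introduction

**Deep input-convex networks.** An ICNN combines non-negative hidden weights with a convex, non-decreasing activation function (Amos et al., 2017). Depth matters for what these networks can represent. For example, computing the maximum of $d$ numbers exactly takes $d-1$ ReLU layers at any width (Bakaev et al., 2025). In practice, however, extra layers often fail to help (Hundrieser et al., 2026).

**The role of initialisation.** In unconstrained networks, such difficulties were overcome by choosing weights that keep signals and gradients at the same scale in every layer (He et al., 2015; Xiao et al., 2018). Hoedt and Klambauer (2023) brought this programme to ICNNs. Using a Gaussian approximation, they derive weights for which centred, unit-variance pre-activations form a fixed point. This improves training at moderate depth. However, they find that the fixed point is unstable, and they leave the control of the backward pass open. This raises the question of whether a better initialisation could succeed at arbitrary depth.

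**The role of skip-connections.** ICNNs usually feed the input to every layer. The experiments of Hoedt and Klambauer (2023) suggest that good signal propagation can take the place of these skip-connections. A second question is whether this remains true in deep networks.

**An obstruction for all weights.** For Gaussian inputs and light-tailed normalised pre-activations, we answer both questions in the negative. Our bounds hold for every fixed choice of weights. They therefore cover random, structured and data-dependent initialisations, as well as convolutional layers. They also cover trained networks whose neurons still satisfy the hypotheses.

**Contributions.**

- We derive a bound on the total gradient of any ICNN with Gaussian inputs, weighted by the non-linearity of its neurons (Section 2).
- We show that light-tailed normalisation on Gaussian inputs can be maintained for $\Theta(\log d)$ layers without skip-connections, and no longer (Section 3.1).
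- Our main theorem shows that, under the same normalisation, an ICNN with skip-connections is approximated by its own last $O(\log^3(d/\varepsilon))$ layers (Section 3.2).
- We give bounds for arbitrary centred data in terms of the largest pre-activation. For softplus on the bulk of a Gaussian, they yield the sharp exponent $1/4$ (Section 3.3).

Section 5 gives the constructions that show how tight these bounds are. Proofs are in the appendix.

## 2 Signal Propagation for Arbitrary Weights

### 2.1 Background: Input-Convex Neural Networks

An ICNN with $L$ layers and input $x\in\mathbb R^d$ computes

$$s^1=U^1x+b^1,\qquad s^{l}=W^{l}h^{l-1}+U^{l}x+b^{l},\qquad h^l=\phi(s^l).$$

All entries of $W^2,\dots,W^L$ are non-negative. The widths are finite but otherwise arbitrary. The output $f$ is one coordinate of $s^L$. The network has *no skip-connections* if $U^l=0$ for $l\ge2$. We write $s_v$ for the pre-activation of neuron $v$, and $w_{vu}$ for the weight from $u$ to $v$.

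Throughout, $\phi$ is convex, with right derivative $0\le\phi'\le1$. We also assume that $\phi(s)\ge s$ and that $\phi$ is not affine on any neighbourhood of zero. This includes ReLU, leaky ReLU, ELU and softplus. Every $s_v$ and $h_v$ is then a convex function of $x$.

With $D^l=\operatorname{diag}\phi'(s^l)$, back-propagation gives the gradient of $f$ with respect to $h^k$:

$$g^k(x)=e_f^{\mathsf T}\,W^LD^{L-1}W^{L-1}\cdots D^{k+1}W^{k+1}.$$

All parameter gradients in layer $k$ factor through this non-negative vector. We bound its $\ell_1$ norm, which dominates the Euclidean norm.

### 2.2 Normalised and Regular Neurons

We fix the weights and take statistics over the input, as data-dependent initialisation does (Mishkin and Matas, 2016). This differs from averaging over random parameters, where even a network that ignores its input can have unit variance. Unless stated otherwise, $X\sim\gamma=\mathcal N(0,I_d)$.

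We measure how non-linear a neuron is on the data by its *Jensen gap*

$$j_v=\mathbb E\,\phi(s_v)-\phi(\mathbb E\,s_v)\ \ge0 .$$

It vanishes for a ReLU that is always on or always off.

**Definition.** Fix $K,m>0$ and suppose that $\mathbb E\,e^{|s_v|/K}\le2$. The neuron $v$ is *normalised* if $\mathbb E s_v=0$ and $\mathbb E s_v^2=1$. It is *regular* if $j_v\ge m$. A network is normalised or regular if all of its neurons are.

Normalised neurons are regular for some $m=m(K,\phi)>0$ (Lemma A.1). We therefore state upper bounds for regular networks, which also allows non-zero means and unequal variances. The letters $c,C$ denote positive constants that depend only on $K$, $m$ and $\phi$. In particular, they do not depend on weights or widths.

Without the sign constraint, normalisation does not limit depth. ReLU and softplus satisfy $\phi(s)-\phi(-s)=s$, so every layer can have pre-activations $(Qx,-Qx)$ with $Q$ orthogonal (Balduzzi et al., 2017). These are exactly standard Gaussian, and $\|g^k\|_2=\sqrt2$ almost surely at any depth.

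### 2.3 A Gradient Budget

Non-negative weights cannot cancel Jensen gaps, so the gaps accumulate. This already has a consequence without any assumption on the neurons.

**Proposition 1.** *Every ICNN with standard Gaussian input satisfies*

$$\sum_{k<L}\big\langle\mathbb E\,g^k,\;j^k\big\rangle\le\sqrt{2d\operatorname{Var}f}.$$

*The same holds for convex, non-decreasing Lipschitz gates with several arguments, such as maxout.*

If the output has unit variance and all gaps are at least $m$, then only $O(\sqrt d)$ layers can receive a gradient of order one. Maxout gates attain this order (Section 5). We now show that regular networks with element-wise activations fall far short of it.

## 3 Depth Limits of ICNNs

### 3.1 Without Skip-Connections

Here the obstruction already appears in the forward pass.

**Theorem 2.** *Let the input be standard Gaussian. Every regular ICNN without skip-connections has $L\le C\log(2d)$. Conversely, for $K\ge3$ there is a normalised ICNN without skip-connections with $L\ge c\log d$.*

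Each non-linearity shrinks the standard deviation by a constant factor, so the weights must amplify it again. The total weight of the paths through the network therefore grows exponentially. Since all weights have the same sign, they also amplify the response that all neurons share when the input is rescaled. Light tails allow this response to be only polynomial in $d$ and $L$.

No choice of weight distribution, bias variance or feature correlation can therefore keep such a network normalised beyond logarithmic depth.

### 3.2 With Skip-Connections

Skip-connections supply fresh variance, so normalisation becomes possible at any depth. Our main result is that the early layers then have almost no effect.

**Theorem 3.** *Consider a regular ICNN with standard Gaussian input, with or without skip-connections. For $1\le n<L$, put*

$$\varepsilon_n=C(nd)^2\exp\Big(-c\sqrt{n/\log(2nd)}\Big).$$

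*(a) The gradient through $n$ layers satisfies $\mathbb E\|g^{L-n}\|_1\le\varepsilon_n$.*

*(b) Replace each activation in layer $L-n$ by a tangent plane at $x=0$, and keep all later parameters. The resulting $n$-layer ICNN $\tilde f$ satisfies $\mathbb E|f-\tilde f|\le\varepsilon_n$.*

*In particular, for $0<\varepsilon<1$ both quantities are at most $\varepsilon$ once $n\ge C\log^3(2d/\varepsilon)$.*

One might expect each gate to remove a constant fraction of the gradient. However, the gates can be strongly dependent, and the gradient can concentrate on rare inputs for which they are all open. Exponential decay in $n$ is in fact false (Proposition 6).

We deal with this dependence by raising the biases of an earlier layer. The resulting change in a later pre-activation dominates the gradient, and its mean can be bounded one path at a time. The raised pre-activation is still *convex* in the input. Ehrhard's inequality therefore turns the bound on the mean into a bound for all but exponentially few inputs. Such bounds can be multiplied across blocks of layers, regardless of any dependence.

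### 3.3 Without Tail Assumptions

Theorems 2 and 3 use the tail bound on inputs far too rare to occur in a dataset. The next result needs neither tails nor Gaussian data. For example, $\mu$ may be a centred training set.

**Theorem 4.** *Let $\mu$ be a distribution with mean zero. Suppose that, under $\mu$, all pre-activations have mean zero and Jensen gap at least $m$. For $R>0$, let $\mathcal K=\{x:s_v(x)\le R\text{ for all }v\}$. Let $0<\eta<1$ and $z\in(1-\eta)\mathcal K$.*

*(a) Without skip-connections, $f(z)\le\dfrac R\eta\,(1+m/R)^{-(L-1)}$.*

*(b) With or without skip-connections, and for $1\le n<L$,*

$$\|g^{L-n}(z)\|_1\le\frac{R-f(z)}{\eta m}\,q^{-(n-1)},\qquad q=\begin{cases}1+\eta m/R&\text{for ReLU},\\[2pt] 1+\sqrt{2\eta m/(1+e^R)}&\text{for softplus}.\end{cases}$$

The depth is thus governed by the amount $\eta$ by which a typical input can be rescaled while the pre-activations stay bounded. For Gaussian data, one can take $\eta$ of order $d^{-1/2}$.

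Fix $A,m>0$. Call a network *bulk-regular* if there is a set $B=-B$ with $\gamma(B)\ge0.99$ that has two properties:

- Under $\mu=\gamma(\cdot\mid B)$, all pre-activations have mean zero and Jensen gap at least $m$.
- On $B$, all pre-activations satisfy $|s_v|\le A\sqrt{\log d}$.

The second bound is the size of the largest of polynomially many Gaussian pre-activations.

**Corollary 5.** *For bulk-regular ICNNs, the following hold as $d\to\infty$.*

*(a) If there are no skip-connections and $\mu(f\ge0.1)\ge0.1$, then $L=O(\log^{3/2}d)$.*

*(b) With $\mu$-probability at least $0.97$, we have $\|g^{L-n}\|_1\le O(d)\,e^{-n/\xi}$ for all $n<L$. Here $\xi=d^{1/4+o(1)}$ for softplus and $\xi=d^{1/2+o(1)}$ for ReLU.*

The exponent $1/4$ is optimal by Proposition 7.

## 4 Related Work

*Initialisation of convex networks.* The closest work is that of Hoedt and Klambauer (2023). Their instability calculation concerns particular parameters within a Gaussian approximation. Hundrieser et al. (2026) adapt this approach to convex maxout networks and observe better behaviour at depth. Siahkoohi (2026) studies how the parameterisation of non-negative weights slows down training. We know of no earlier depth limit for signal propagation that holds for all ICNN weights.

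*Expressivity.* ICNNs approximate Lipschitz convex functions on compact sets (Chen et al., 2019), and exact representation can require large depth (Bakaev et al., 2025). Theorem 3 shows that a regular network cannot use more than polylogarithmically many layers on Gaussian data, up to small error.

*Signal propagation theory.* Depth scales of random networks are due to Schoenholz et al. (2017). Yang et al. (2019) show that batch normalisation causes exploding gradients in wide networks with centred random weights. Veit et al. (2016) observe that gradients in residual networks travel along short paths. The instability of repeatedly adding, subtracting a constant and rectifying is familiar from the model of Derrida and Retaux (2014).

*Gaussian convexity.* Paouris and Valettas (2018) derive deviation bounds for convex functions from Ehrhard's inequality, and Lemma A.2 uses the same idea. The Markov chain in Appendix B.2 is a Doob transform of the weights. The order $d^{1/4}$ is also that of the largest Gaussian perimeter of a convex set (Ball, 1993; Nazarov, 2003), although our proof does not use this fact.

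## 5 Constructions

**Light tails.** The power $\sqrt n$ in Theorem 3(a) cannot be improved.

**Proposition 6.** *There are absolute constants $K,C$ with the following property. For all $4\le n<d$, some normalised ReLU ICNN with skip-connections and $n+1$ layers satisfies*

$$\mathbb E\|g^1\|_1\ge\sqrt{\lfloor d/(n+1)\rfloor}\;e^{-C\sqrt n}.$$

In particular, an expected gradient of at least one can pass through $c\log^2d$ layers when $d$ is large.

**Bounded pre-activations on the bulk.** A simple deterministic initialisation reaches the depth scale $d^{1/4}$. It uses $2d$ neurons per layer, gives every hidden weight the value $1/d$, and feeds the signals $\pm x_i$ through the skip-connections. The biases are chosen to centre the pre-activations.

**Proposition 7.** *For ReLU and softplus, suitable absolute constants $A,m,c$, and large $d$, this initialisation gives a bulk-regular ICNN with $L\ge c\,d^{1/4}$. It satisfies $\frac32\le\|g^k(x)\|_1\le3$ for all $x\in B$ and all $k<L$.*

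**Maxout gates.** Theorem 3 depends on the activation being element-wise. Consider gates $h_i^l=\max(z_l+x_i,\,z_l-x_i)$ with $z_1=0$ and $z_{l+1}=\frac1d\sum_ih^l_i-\sqrt{2/\pi}$. Then

$$z_l=\frac{l-1}{d}\sum_i\Big(|x_i|-\sqrt{2/\pi}\Big).$$

For $L\le\sqrt d$, all pre-activations are centred and $2$-Lipschitz, and hence light-tailed. All Jensen gaps equal $\sqrt{2/\pi}$. The output $f=z_L$ has variance at most one, and $\|g^k\|_1=1$ in every layer. This attains the order in Proposition 1.

## 6 Conclusion and Discussion

On Gaussian inputs, no choice of weights gives an ICNN both regular neurons and more than polylogarithmically many effective layers. Without skip-connections, regularity itself fails after $\Theta(\log d)$ layers. A design that aims for greater depth has to give up one of our hypotheses. It could use nearly linear or rarely active neurons, tolerate very large activations, add shortcuts between hidden layers, or use gates such as maxout.

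Two gaps remain. Under light tails, the number of layers that the gradient can reach lies between $\log^2d$ and $\log^3d$. For bulk-regular ReLU networks, the optimal depth scale lies between $d^{1/4-o(1)}$ and $d^{1/2+o(1)}$. Our constants are not optimised, and we do not analyse training dynamics. The results are consistent with the benefits of initialisation observed at moderate depth.

## Appendix A: General Propagation Bounds

Inequalities between vectors hold entry by entry, and $\operatorname{sd}$ denotes the standard deviation.

### A.1 Single Neurons

Put $\chi(s)=1-\big(\phi(s+1)-\phi(s)\big)\in[0,1]$.

**Lemma A.1.** *Normalised neurons are regular for some $m(K,\phi)>0$. Moreover, there is $c_0=c_0(K,m,\phi)\in(0,1)$ such that every regular neuron satisfies*

$$\mathbb E\chi(s)\ge c_0,\qquad c_0\le\operatorname{sd}\phi(s)\le(1-c_0)\operatorname{sd}s,\qquad \operatorname{sd}s\le C.$$

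*Proof.* The laws with $\mathbb Ee^{|s|/K}\le2$ form a weakly compact set. On this set, expectations of continuous functions with at most quadratic growth are continuous, by uniform integrability. The normalised laws and the regular laws are thus compact subsets. It suffices to prove strict inequalities for each individual law.

If a normalised law has $j=0$, then $\phi$ agrees with a tangent line at zero on the support. The support has points on both sides of zero, so $\phi$ is affine near zero. This was excluded.

Now suppose that $\mathbb E\chi(s)=0$, or $\operatorname{sd}\phi(s)=0$, or $\operatorname{sd}\phi(s)=\operatorname{sd}s$. In each case $\phi$ is affine on the convex hull of the support, so $j=0$ and the law is not regular. For the last case, use $2\operatorname{Var}\phi(s)=\mathbb E(\phi(s)-\phi(s'))^2$ with an independent copy $s'$, together with $0\le\phi'\le1$. ∎

Let $\Phi$ be the standard normal distribution function. We use two published results.

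- **Ehrhard (1983).** For non-empty closed convex sets $E,E'\subseteq\mathbb R^d$,
$$\Phi^{-1}\big(\gamma(\tfrac12E+\tfrac12E')\big)\ge\tfrac12\Phi^{-1}(\gamma(E))+\tfrac12\Phi^{-1}(\gamma(E')).$$
- **Kwapień (1994).** An integrable convex function $\psi$ satisfies $\gamma(\psi\le\mathbb E\psi)\ge\frac12$.

**Lemma A.2.** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex, with $\gamma(\psi\ge t)\le2e^{-t/K}$ for all $t\ge0$. Then:*

*(i) $\psi(x)\le C(1+|x|^2)$ for all $x$;*

*(ii) $\gamma\big(\psi>\frac12\mathbb E\psi+CT\big)\le e^{-T}$ for all $T\ge1$.*

*Proof.* (i) We have $\psi\ge\psi(x)$ on a half-space with $x$ on its boundary. This half-space has measure at least $\Phi(-|x|)\ge e^{-C(1+|x|^2)}$. Comparing with the tail bound gives the claim.

(ii) Put $z=\sqrt{2T}$ and choose $t$ with $2e^{-t/K}=\Phi(-2z)$, so that $t\le CT$. Apply Ehrhard's inequality to $E=\{\psi\le\mathbb E\psi\}$ and $E'=\{\psi\le t\}$. The set $\frac12E+\frac12E'$ has measure at least $\Phi(z)\ge1-e^{-T}$. On this set, convexity gives $\psi\le\frac12\mathbb E\psi+\frac t2$. ∎

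### A.2 Total Weight of Paths

**Lemma A.3.** *In a regular ICNN, $W^lW^{l-1}\cdots W^{l-n+1}\mathbf 1\le Cnd$ for all $1\le n<l\le L$.*

*Proof.* For $r\ge1$, put $\alpha^k=\mathbb Es^k(rX)-\mathbb Es^k(X)$ and $\beta^k=\mathbb Eh^k(rX)-\mathbb Eh^k(X)$. Since $\mathbb EX=0$, the skip-connections drop out and $\alpha^{k+1}=W^{k+1}\beta^k$.

Convexity gives $h_v(rx)-h_v(x)\ge(r-1)(h_v(x)-h_v(0))$. Jensen's inequality gives $h_v(0)\le\phi(\mathbb Es_v)$. Hence $\beta_v\ge(r-1)m$. From $\phi(s)\ge s$, we also get

$$\alpha_v\le\beta_v+\mathbb E[\phi(s_v)-s_v]\le\beta_v+C_0$$

for a constant $C_0\ge1$.

Choose $r=1+C_0n/m$. Then $\beta_v\ge C_0n$ and $\alpha_v\le(1+1/n)\beta_v$. Iterating over $n$ layers yields

$$\alpha^l\ge e^{-1}C_0n\;W^l\cdots W^{l-n+1}\mathbf 1 .$$

On the other hand, Lemma A.2(i) gives $\alpha^l\le C(1+r^2d)\le Cn^2d$. ∎

### A.3 Proof of Proposition 1

Write $t^l=s^l-\mathbb Es^l$. The tangent inequality $\phi(\mathbb Es)\ge\phi(s)-\phi'(s)(s-\mathbb Es)$ gives $h^l-\mathbb Eh^l\le D^lt^l-j^l$. Therefore

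$$t^{l+1}\le W^{l+1}(D^lt^l-j^l)+U^{l+1}x .$$

Iterating from $t^1=U^1x$, we obtain

$$f-\mathbb Ef\le\langle x,\nabla f(x)\rangle-\sum_{k<L}\langle g^k(x),j^k\rangle .$$

Here the back-propagated input gradient is a subgradient of $f$, so it equals $\nabla f$ almost everywhere. Now take expectations. Gaussian integration by parts and Cauchy–Schwarz give

$$\mathbb E\langle X,\nabla f\rangle=\mathbb E\big[(|X|^2-d)f\big]\le\sqrt{2d\operatorname{Var}f}.$$

For gates with several arguments, the rows of $D^l$ are non-negative subgradients of the gates, and the proof is unchanged. ∎

## Appendix B: Deriving the Depth Limits

### B.1 Proof of the Upper Bound in Theorem 2

Without skip-connections, the triangle inequality and Lemma A.1 give

$$\operatorname{sd}s^{l+1}\le W^{l+1}\operatorname{sd}h^l\le(1-c_0)W^{l+1}\operatorname{sd}s^l .$$

By Lemma A.3, $c_0\le\operatorname{sd}f\le C(1-c_0)^{L-1}Ld$. Hence $L\le C\log(2d)$. ∎

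### B.2 Proof of Theorem 3(a)

Put $T=\sqrt{n/\log(2nd)}$. We may assume $T\ge1$, since otherwise the claim follows from Lemma A.3.

**Step 1: a random path.** Set $F_u=1$ for neurons in layer $L-n$, and $F_v=1+\sum_uw_{vu}F_u$ in later layers. Lemma A.3 gives

$$1\le F_v\le\Lambda:=Cn^2d .$$

Let $u_0,u_1,\dots$ be a Markov chain, independent of $X$, that starts at the output and moves back one layer per step. It goes from $v$ to $u$ with probability $p_{vu}=w_{vu}F_u/F_v$, and it dies with the remaining probability.

Put $D_i=\phi'(s_{u_i}(X))$ if the chain is alive at time $i$, and $D_i=0$ otherwise. Let $Q_t=D_1\cdots D_t$, with $Q_0=1$. The probability of a path to layer $L-n$ is the product of its weights divided by $F_{u_0}$. Therefore

$$\mathbb E\|g^{L-n}\|_1\le\Lambda\,\mathbb EQ_{n-1}.\tag{1}$$

Let $M\ge1$ be a parameter, which is fixed in Step 4. Consider a block of times $0\le t_0<t_1\le n-1$. For $t_0\le t<t_1$, let $\mathcal E_t$ be the event that the chain is dead at time $t_1$, or that it is alive and

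$$\sum_{i=t+1}^{t_1}\frac{F_{u_t}}{F_{u_i}}\ge M.\tag{2}$$

**Step 2: raising the biases.** Fix such a $t$ and a neuron $v$ in layer $L-t$. Put $\lambda=M/F_v$, and add $\lambda F_u$ to the bias of every neuron $u$ in layer $L-t_1$.

Write the new pre-activations as $s_u+\lambda F_uy_u$, where $y_u$ is a function of $x$. Then $y_u=1$ in layer $L-t_1$, and in later layers

$$y_{u'}=\sum_up_{u'u}\tilde y_u,\qquad\tilde y_u=\frac{\phi(s_u+\lambda F_uy_u)-\phi(s_u)}{\lambda F_u}.$$

By induction, $0\le y_u\le1$ and $\phi'(s_u)y_u\le\tilde y_u\le y_u$. Iterating the lower bound gives

$$\mathbb E[D_{t+1}\cdots D_{t_1}\mid X,u_t=v]\le y_v(X).\tag{3}$$

**Step 3: the mean of $y_v$.** The function $z\mapsto z-\phi(s+z)+\phi(s)$ is concave and non-decreasing. It equals $0$ at $z=0$ and $\chi(s)$ at $z=1$. For $z\ge0$, it is therefore at least $\min(z,1)\chi(s)$. Since $y_u\le1$, it follows that

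$$\tilde y_u\le y_u\big(1-\omega_u\chi(s_u)\big),\qquad\omega_u=\min\Big(1,\frac{F_v}{MF_u}\Big).$$

Iterating,

$$y_v(X)\le\mathbb E\Big[\mathbf 1_{\{\text{alive at }t_1\}}\exp\Big(-\sum_{i=t+1}^{t_1}\omega_{u_i}\chi(s_{u_i})\Big)\Bigm|X,u_t=v\Big].$$

Fix a surviving path that satisfies (2). Then $\Omega=\sum_i\omega_{u_i}\ge1$. Put $Z=\Omega^{-1}\sum_i\omega_{u_i}\chi(s_{u_i})\in[0,1]$. The exponential is at most $e^{-Z}\le1-Z/2$, and $\mathbb E_XZ\ge c_0$ by Lemma A.1. Paths that die contribute zero, and all other paths contribute at most one. Hence

$$1-\mathbb Ey_v\ge\frac{c_0}2\,\mathbb P(\mathcal E_t\mid u_t=v).\tag{4}$$

**Step 4: from the mean to most inputs.** The raised network is an ICNN, so $\psi=s_v+My_v-M$ is convex. Moreover, $\psi\le s_v$, so Lemma A.2(ii) applies to $\psi$. We also have $\mathbb Es_v\le K$ and $\gamma(s_v<-KT)\le2e^{-T}$. Outside a set of inputs of measure at most $3e^{-T}$, we therefore have

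$$M(1-y_v)=s_v-\psi\ge\frac M2(1-\mathbb Ey_v)-C_1T$$

for a constant $C_1\ge1$.

Choose $M=16C_1T/c_0$. By (3) and (4), outside the same set,

$$1-\mathbb E[D_{t+1}\cdots D_{t_1}\mid X,u_t=v]\ge\frac{c_0}4\,\mathbb P(\mathcal E_t\mid u_t=v)-\frac{c_0}{16}.\tag{5}$$

**Step 5: half of the events $\mathcal E_t$ occur.** Let the block have length $t_1-t_0=\tau:=\lceil4M\log(n\Lambda)\rceil$. If the chain is dead at time $t_1$, every $\mathcal E_t$ occurs.

Otherwise, put $V_t=\sum_{i=t}^{t_1}1/F_{u_i}$. This sequence is decreasing, and $V_{t_0}/V_{t_1}\le n\Lambda$. Whenever $\mathcal E_t$ fails,

$$V_t/V_{t+1}>1+1/M\ge e^{1/(2M)}.$$

There are thus at most $2M\log(n\Lambda)\le\tau/2$ failures on any path.

**Step 6: multiplying the blocks.** For each $t$ in the block,

$$Q_{t_0}-Q_{t_1}\ge Q_{t_0}(1-D_{t+1}\cdots D_{t_1}).$$

Condition on $X,u_0,\dots,u_t$, which determine $Q_{t_0}\in[0,1]$. By the Markov property we can apply (5), which also holds trivially if the chain is already dead. Since $u_t$ is independent of $X$, the exceptional inputs have total probability at most $3e^{-T}$. On those inputs, (5) fails by at most one. We obtain

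$$\mathbb E[Q_{t_0}-Q_{t_1}]\ge\mathbb E\Big[Q_{t_0}\Big(\frac{c_0}4\mathbf 1_{\mathcal E_t}-\frac{c_0}{16}\Big)\Big]-3e^{-T}.$$

Averaging over $t$ and using Step 5 gives

$$\mathbb EQ_{t_1}\le\Big(1-\frac{c_0}{16}\Big)\mathbb EQ_{t_0}+3e^{-T}.$$

Since $\tau\le CT\log(2nd)$, there are $\lfloor(n-1)/\tau\rfloor\ge cT-2$ consecutive blocks. It follows that $\mathbb EQ_{n-1}\le Ce^{-cT}$. By (1),

$$\mathbb E\|g^{L-n}\|_1\le Cn^2d\,e^{-cT}.\qquad∎$$

### B.3 Proof of Theorem 3(b)

Let $k=L-n$. For $u$ in layer $k$, let $a_u\le h_u$ be the tangent plane at the origin.

Lemma A.2(i) gives $h_u(x)\le C(1+|x|^2)$. By convexity, $h_u(0)\ge2\mathbb Eh_u(X)-\mathbb Eh_u(2X)\ge-Cd$. Evaluating $a_u\le h_u$ on the unit sphere shows that the slope of $a_u$ has norm at most $Cd$. Hence $\|h_u-a_u\|_{L^2(\gamma)}\le Cd$.

For fixed $x$, the output is a convex, non-decreasing function of the activations in layer $k$. It has subgradient $g^k(x)$ at $h^k(x)$. Therefore

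$$0\le f-\tilde f\le\sum_ug^k_u\,(h_u-a_u).$$

Let $P_u$ be the total weight of the paths from $u$ to the output. Then $0\le g_u^k\le P_u$, and $\sum_uP_u\le Cnd$ by Lemma A.3. Two applications of Cauchy–Schwarz give

$$\mathbb E|f-\tilde f|\le Cd\sum_u\sqrt{P_u\,\mathbb Eg^k_u}\le Cd\sqrt{nd\;\mathbb E\|g^k\|_1}\le C(nd)^2e^{-cT/2}.$$

After the replacement, $s^{k+1}$ is affine in $x$, so $\tilde f$ is an ICNN with $n$ layers.

Finally, $\varepsilon_n\le\varepsilon$ whenever $n\ge C\log^3(2nd/\varepsilon)$. This condition follows from $n\ge C'\log^3(2d/\varepsilon)$ for a large enough constant $C'$. ∎

### B.4 Proof of Theorem 4

Expectations in this subsection are under $\mu$, and $\bar h^l=\mathbb Eh^l$. Centring means that $b^1=0$ and $b^{l+1}=-W^{l+1}\bar h^l$. The set $\mathcal K$ is convex, and it contains the origin by Jensen's inequality. Write $z=(1-\eta)x$ with $x\in\mathcal K$. Then $z\in\mathcal K$ as well.

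**(a)** We show by induction that $s^l(x)\ge\lambda_ls^l(z)$, where

$$\lambda_1=\frac1{1-\eta},\qquad\lambda_{l+1}-1=(\lambda_l-1)\Big(1+\frac mR\Big).$$

The first layer is linear, so the claim holds for $l=1$.

For the induction step, put $y=h^l-\bar h^l$. Monotonicity and convexity of $\phi$ give

$$\phi(s^l(x))\ge\phi(\lambda_ls^l(z))\ge\lambda_l\phi(s^l(z))-(\lambda_l-1)\phi(0).$$

Hence $y(x)\ge\lambda_ly(z)+(\lambda_l-1)m$. Since $y(z)\le\phi(R)-\phi(0)\le R$, this is at least $\lambda_{l+1}y(z)$. Multiplying by $W^{l+1}$ completes the step.

Thus $R\ge f(x)\ge\lambda_Lf(z)$, where $\lambda_L\ge\eta(1+m/R)^{L-1}$.

**(b)** Define

$$\Delta^l=(1-\eta)s^l(x)-s^l(z),\qquad\Gamma^l=(1-\eta)h^l(x)+\eta\bar h^l-h^l(z).$$

The skip-connections cancel, so $\Delta^1=0$ and $\Delta^{l+1}=W^{l+1}\Gamma^l$.

Fix a neuron $v$ and write $s=s_v(z)$, $\Delta=\Delta_v$ and $\Gamma=\Gamma_v$. Then $s+\Delta=(1-\eta)s_v(x)\le R$. Convexity gives $\phi(s+\Delta)\le(1-\eta)h_v(x)+\eta\phi(0)$, and so

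$$\Gamma\ge\phi(s+\Delta)-\phi(s)+\eta m .$$

By induction over the layers, $\Delta\ge0$ and $\Gamma\ge\eta m$. We claim that $\Gamma\ge q\,\phi'(s)\Delta$.

For ReLU, this is trivial if $s<0$. If $s\ge0$, then $\Delta\le R$ and $\Gamma\ge\Delta+\eta m\ge q\Delta$.

For softplus, put $\kappa=1/(1+e^R)$. On $[s,s+\Delta]$ we have $\phi''=\phi'(1-\phi')\ge\kappa\phi'(s)$. The AM–GM inequality and $\phi'\le1$ give

$$\Gamma\ge\phi'(s)\Delta+\frac\kappa2\phi'(s)\Delta^2+\eta m\ge\big(1+\sqrt{2\kappa\eta m}\big)\phi'(s)\Delta .$$

Start from $\Gamma^{L-n}\ge\eta m$ and apply the claim in the next $n-1$ layers. This yields

$$R-f(z)\ge(1-\eta)f(x)-f(z)\ge\eta m\,q^{n-1}\|g^{L-n}(z)\|_1.\qquad∎$$

### B.5 Proof of Corollary 5

Take $R=A\sqrt{\log d}$ and $\eta=0.01/\sqrt d$. The relative entropy of $\gamma$ with respect to $\mathcal N(0,(1-\eta)^{-2}I_d)$ is

$$\frac d2\big[(1-\eta)^2-1-2\log(1-\eta)\big]\le\frac32d\eta^2 .$$

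By Pinsker's inequality, the total variation distance between these laws is at most $0.01$. Since $B\subseteq\mathcal K$, we get $\gamma((1-\eta)\mathcal K)\ge0.98$, and hence $\mu((1-\eta)\mathcal K)\ge0.97$.

For (a), some $z\in(1-\eta)\mathcal K$ has $f(z)\ge0.1$. Theorem 4(a) then gives $L=O(R\log(R/\eta))$.

For (b), apply Theorem 4(b) on $B\cap(1-\eta)\mathcal K$ with $\xi=1/\log q$. Here $R-f(z)\le2R$ and $e^R=d^{o(1)}$. ∎

## Appendix C: Details of the Constructions

We use the following consequence of Taylor's theorem. If $Y$ has mean zero, variance one and $\mathbb Ee^{|Y|/K'}\le2$, then there is $\lambda_0(K')>0$ such that

$$\mathbb Ee^{\lambda Y}\le e^{\lambda^2}\qquad\text{for }|\lambda|\le\lambda_0(K').\tag{6}$$

### C.1 Proof of the Lower Bound in Theorem 2

The input coordinates are normalised with $K=3$, and we use them as the first layer.

Suppose that $s$ is normalised with $K=3$. By Lemma A.1, $Y=(\phi(s)-\mathbb E\phi(s))/\operatorname{sd}\phi(s)$ satisfies (6), with $\lambda_0$ depending only on $\phi$. Fix an integer $N\ge\max(2,\lambda_0^{-2})$. For independent copies $Y_1,\dots,Y_N$, put $s'=N^{-1/2}\sum_iY_i$.

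Then $s'$ has mean zero and variance one, and $\mathbb Ee^{\pm s'}\le e$. Hence $\mathbb Ee^{|s'|/3}\le(2e)^{1/3}<2$, so $s'$ is again normalised with $K=3$. An $N$-ary tree with distinct input coordinates at its leaves thus gives $L=1+\lfloor\log_Nd\rfloor$ normalised layers. ∎

### C.2 Proof of Proposition 6

Put $\epsilon=n^{-1/2}\le\frac12$ and $w=1-\epsilon$. On input coordinates $x_0,\dots,x_n$, define a chain with one neuron per layer:

$$z_l=\sqrt\epsilon\,x_0+x_l,\qquad s_1=z_1,\qquad s_{l+1}=w\big(\phi(s_l)-\bar h_l\big)+z_{l+1}.$$

Here $\bar h_l=\mathbb E\phi(s_l)$, and we set $\bar h_0=0$.

The variable $s_l-x_l$ is centred and independent of $x_l$. Hence $\operatorname{Var}s_l\ge1$, and Jensen's inequality gives $\bar h_l\ge\mathbb E\phi(x_l)>\frac13$ for $l\ge1$.

Let $A_t=\sum_{i=0}^tw^i$. Then $\frac12\min(t+1,\sqrt n)\le A_t\le\sqrt n$. The quantity

$$\Sigma(\theta)=\sup_{n\ge4}\sum_{t<n}e^{-\theta A_t}$$

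is therefore finite for $\theta>0$, and it tends to zero as $\theta\to\infty$.

**Tails.** Unrolling the recursion gives

$$s_l=\max_{0\le t<l}Y_t,\qquad Y_t=\sum_{i=0}^tw^i\big(z_{l-i}-w\bar h_{l-i-1}\big).$$

Each $Y_t$ is Gaussian, with mean at most $-(A_t-1)/6$ and variance at most $\epsilon A_t^2+A_t\le2A_t$. It follows that

$$\mathbb Ee^{s_l/12}\le\sum_t\mathbb Ee^{Y_t/12}\le e^{1/72}\,\Sigma(1/144).$$

In particular, $\bar h_l\le C_2$ for an absolute constant $C_2$, and so $s_l\ge z_l-C_2$. All $s_l$ therefore have uniformly sub-exponential tails and variances in $[1,C]$.

**Open gates.** Choose $\theta$ with $\Sigma(\theta^2/2)\le\frac12$. On the event $\sqrt\epsilon\,x_0\ge C_2+\theta$,

$$s_l\ge Y_{l-1}\ge\theta A_{l-1}+\sum_{i<l}w^ix_{l-i}.$$

The right-hand side is independent of $x_0$. It is non-positive with probability at most $e^{-\theta^2A_{l-1}/2}$. By a union bound, all $n$ gates are open with probability at least

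$$\tfrac12\,\Phi\big(-(C_2+\theta)n^{1/4}\big)\ge e^{-C\sqrt n}.$$

In that case the gradient along the chain is $w^{n-1}\ge e^{-2\sqrt n}$.

**The output.** Take $N=\lfloor d/(n+1)\rfloor$ chains on disjoint sets of coordinates. Let $f$ be the standardised sum of their last activations. Each output weight is of order $N^{-1/2}$ by Lemma A.1, and $f$ has uniformly sub-exponential tails by (6).

Since ReLU is homogeneous, we can rescale every hidden neuron to unit variance without changing $f$. This changes $g^1$ by a bounded factor. Summing over the chains gives $\mathbb E\|g^1\|_1\ge\sqrt N e^{-C\sqrt n}$. ∎

### C.3 Proof of Proposition 7

Put $\zeta=d^{-1/4}$ and

$$G_x(z)=\frac1d\sum_{i=1}^d\big[\phi(z+x_i)+\phi(z-x_i)\big].$$

This function is convex in $z$. For both activations, $G_x'(0)=1$ whenever no $x_i$ is zero. Let $B$ be the set of such $x$ for which

$$|G_x(0)-\mathbb E_\gamma G_X(0)|\le a\zeta^2,\qquad G_x'(\zeta)-G_x'(-\zeta)\le a\zeta,\qquad\|x\|_\infty\le a\sqrt{\log d}.$$

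The variance of $G_X(0)$ is at most $\zeta^4$, because $t\mapsto\phi(t)+\phi(-t)$ is $1$-Lipschitz. The second quantity is non-negative and has mean at most $2\zeta$. Chebyshev's inequality, Markov's inequality and a union bound give $\gamma(B)\ge0.99$ for a large absolute constant $a$. Clearly $B=-B$.

With $\mu=\gamma(\cdot\mid B)$, the pre-activations of the network are $z_l\pm x_i$, where

$$z_1=0,\qquad z_{l+1}(x)=G_x(z_l(x))-\mathbb E_\mu G_X(z_l(X)).$$

Take $L=\lfloor1/(4a\zeta)\rfloor$ and $f=z_L+x_1$. All pre-activations are centred under $\mu$.

For $x\in B$ and $|z|\le\zeta$, we have $|G_x'(z)-1|\le a\zeta$. Hence $G_x(z)-z$ lies within $2a\zeta^2$ of a fixed constant. If $|z_l|\le\zeta$ on $B$, then $\mathbb E_\mu z_l=0$ implies $|z_{l+1}-z_l|\le4a\zeta^2$ on $B$. By induction, $|z_l|\le\zeta$ on $B$ for all $l\le L$. This gives the required bound on the pre-activations.

By symmetry of $\mu$, each Jensen gap is at least

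$$\tfrac12\,\mathbb E_\mu\big[\phi(x_i)+\phi(-x_i)-2\phi(0)\big]-\zeta .$$

Since $\mu(|x_i|\ge1)\ge0.3$, this exceeds a positive constant for large $d$. The network is therefore bulk-regular.

Finally, for $x\in B$,

$$\|g^k(x)\|_1=2\prod_{k<l<L}G_x'(z_l)\in\big[2(1-a\zeta)^L,\;2(1+a\zeta)^L\big]\subseteq\big[\tfrac32,\,3\big].\qquad∎$$
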